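# Asymptotically Minimax Covariance Estimators under Condition Number Loss: Log-Concave Samples and Nearly Singular Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times p$ covariance matrix $\Sigma$ is estimated from $n+1$ observations, the loss being the condition number of $\Sigma^{-1}\hat\Sigma$. For $p/n\to\gamma\in(0,1)$ we find the exact asymptotic minimax value over all log-concave laws, and hence the asymptotic number of random points needed to bring a convex body into nearly isotropic position. This value is strictly smaller than the loss of the sample covariance matrix. It is attained by Perron's orthogonally equivariant estimator with new weights. The main tool is an eigenvalue separation theorem which allows dependent coordinates. For Wishart matrices we also treat $p/n\to1$. The minimax expected logarithm of the loss is $\log\{n/(n-p+1)\}+O(1)$ for all $n\ge p\ge2$. When $1\ll n-p\ll n$, the minimax loss is asymptotic in probability to $4(1+\sqrt2)^{2\sqrt2}\,n/(n-p)$.

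*Key words and phrases:* condition number, convex body, equivariant, log-concave, minimax, universality.

## 1. Introduction

Let $x_0,\dots,x_n$ be a sample from a law on $\mathbb R^p$, $n\ge p$, with unknown mean $\mu$ and nonsingular covariance matrix $\Sigma$. Put $S=\sum(x_i-\bar x)(x_i-\bar x)^t$. We judge a positive definite estimate by the invariant loss
$$\mathcal L(\Sigma,\hat\Sigma)=\operatorname{cond}(\Sigma^{-1}\hat\Sigma),$$
where cond is the ratio of the largest to the smallest eigenvalue. This loss measures how far from isotropic the law remains after standardization by $\hat\Sigma$.

Kannan, Lovász and Simonovits (1997) asked how many uniform points from a convex body make $S/n$ a good relative approximation of $\Sigma$. Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010) showed that $O(p)$ points suffice for every log-concave law. For such laws with known mean, Chafaï and Tikhomirov (2018) obtained the limits of the extreme eigenvalues. If $p/n\to\gamma\in(0,1)$, the loss of the sample covariance matrix tends to
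$$\{(1+\sqrt\gamma)/(1-\sqrt\gamma)\}^2.\tag{1.1}$$
These results concern one estimator. Donoho and Ghorbani (2018) optimized $\mathcal L$ over orthogonally equivariant estimators, for normal data with $\Sigma-I$ of bounded rank. We optimize over all estimators, with $\Sigma$ arbitrary and the shape of the law unknown.

Three estimators from the normal theory will be used. Each depends on positive weights $D=\operatorname{diag}(d_1,\dots,d_p)$. James and Stein (1961) introduced $\hat\Sigma^M(S)=TDT^t$, where $S=TT^t$ is the Cholesky decomposition. Eaton (1970) and Takemura (1984) considered the average $\hat\Sigma^U$ of $G^t\hat\Sigma^M(GSG^t)G$ over orthogonal $G$. Perron (1990) found a closed form substitute for this average. Write $S=RLR^t$ with $R$ orthogonal and $L=\operatorname{diag}(\ell_1,\dots,\ell_p)$. Let $L_i$ be $L$ with $\ell_i$ replaced by $0$, and let $\operatorname{tr}_k$ be the $k$th elementary symmetric function of the eigenvalues. Perron's estimator is $\hat\Sigma^I=R\operatorname{diag}(\varphi)R^t$, where
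$$\varphi_i=\ell_i\sum_{k=1}^p(\pi_{ik}-\pi_{i,k-1})d_k,\qquad \pi_{ik}=1-\operatorname{tr}_k(L_i)/\operatorname{tr}_k(L).\tag{1.2}$$
He proved that it preserves the order of the eigenvalues and that it shrinks them together when $d_k$ increases with $k$. He also proved that, for normal data, the James–Stein weights make it minimax under the entropy loss. If $S$ is singular we set all three estimators equal to $0$, with infinite loss.

Our assumption on the law is the following. Fix $K$, $\theta\in(0,1/2]$ and $s>1/\theta$. Let $\mathcal P$ be the class of laws for which $z=\Sigma^{-1/2}(x-\mu)$ satisfies
$$\big\|\,|Pz|^2-\operatorname{rank}P\,\big\|_s\le K(\operatorname{rank}P)^{1-\theta}\quad\text{for every orthogonal projection }P,\tag{1.3}$$
where $\|\cdot\|_s$ is the $L^s$ norm. An isotropic log-concave vector in $\mathbb R^k$ satisfies
$$P\big[\,\big||z|-\sqrt k\big|\ge u\sqrt k\,\big]\le C\exp\{-c\sqrt k\min(u,u^3)\}$$
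(Guédon and Milman 2011). Hence $\mathcal P$ contains all log-concave laws when $\theta=1/6$, $s=7$ and $K$ is a suitable absolute constant. With $\theta=1/2$, condition (1.3) also covers independent coordinates with bounded moments of order $2s>4$ (Bai and Silverstein 2010, lemma B.26).

To describe the minimax value, let $r(q)$, $q\ge1$, solve
$$\frac{dr}{dq}=\frac{r(r+q)}{r+q^3},\qquad r(1)=(\sqrt\gamma+\sqrt{1+\gamma})^2.\tag{1.4}$$
Let $q_*$ be the first point at which $r(q)=q^2$, and put $\kappa(\gamma)=q_*^2$. This is strictly smaller than (1.1). For instance, numerical integration gives $\kappa(1/2)\approx24.8$, whereas (1.1) is about $34.0$.

We prove that, when $p/n\to\gamma\in(0,1)$, Perron's estimator with suitable weights has loss at most $\kappa(\gamma)+o(1)$ in probability, uniformly over $\mathcal P$. No estimator does better, even over normal laws alone or over uniform laws on ellipsoids alone.

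For normal data we go on to nearly singular samples. With $\nu=n-p+1$, the loss of $S$ is of order $(n/\nu)^2$ (cf. Chen and Dongarra 2005). We show that the minimax order is $n/\nu$, and we find the constant when $1\ll\nu\ll n$. This part is not proved for other laws, and the constant for bounded $\nu$ is not determined.

Section 2 reduces the study of $\hat\Sigma^I$ to that of $\hat\Sigma^M$. Section 3 contains the separation theorem, which carries bounds from normal laws to $\mathcal P$. The normal bounds are derived in section 4. The main results are in sections 5 and 6, and two technical lemmas are proved in the appendix, section 7. The letters $c,C$ denote positive constants which do not depend on $n$, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius norms.

## 2. A comparison of $\hat\Sigma^I$ with $\hat\Sigma^U$

Let $G$ be a $k\times p$ standard normal matrix, and let $\rho_{ik}$ be the $(i,i)$ entry of the projection onto the row space of $GL^{1/2}$. By theorem 2.1 of Perron (1990),
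$$\rho_{ik}=1-\det(GL_iG^t)/\det(GLG^t),$$
and $\hat\Sigma^U$ is given by (1.2) with $E\rho_{ik}$ in place of $\pi_{ik}$. We set both quantities equal to $0$ for $k\le0$ and to $1$ for $k\ge p$.

The next proof uses the fact that weighting a Wishart law by the determinant adds two degrees of freedom. Dereziński, Warmuth and Hsu (2019) used the same fact for volume sampling.

**Theorem 2.1.** If $d_j\le(1+\delta)d_k$ whenever $|j-k|\le2$, then $(1+\delta)^{-1}\hat\Sigma^U\le\hat\Sigma^I\le(1+\delta)\hat\Sigma^U$.

**Proof.** Let $1\le k\le p-2$. By the Binet–Cauchy formula, $\pi_{ik}$ is the mean of $\rho_{ik}$ when the law of $G$ is weighted by $\det(GLG^t)$. This weighted law is a mixture of the laws weighted by $\det(G_J)^2$, where $G_J$ consists of $k$ columns of $G$.

Under the component indexed by $J$ we have $G_J^tG_J\sim W_k(I,k+2)$. Given $G_J$, the remaining columns of $G_J^tG$ are independent $N(0,G_J^tG_J)$. Thus $G_J^tG$ has the law of $\tilde G_J^t\tilde G$, where $\tilde G$ is a $(k+2)\times p$ standard normal matrix. The first product has the same row space as $G$. The row space of the second is contained in that of $\tilde G$. Therefore $\pi_{ik}\le E\rho_{i,k+2}$, an inequality which is trivial for the other values of $k$.

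Taking complements of subsets and of subspaces gives
$$\pi_{ik}(L)=1-\pi_{i,p-k}(L^{-1}),\qquad E\rho_{ik}(L)=1-E\rho_{i,p-k}(L^{-1}).$$
Hence $E\rho_{i,k-2}\le\pi_{ik}\le E\rho_{i,k+2}$. Both $\pi_{ik}$ and $E\rho_{ik}$ are distribution functions in $k$ (Perron 1990, theorem 3.1). Their quantiles therefore differ by at most $2$, and the means of $d_k$ under them differ by a factor of at most $1+\delta$. □

For $0<a<b$, possibly depending on $n$, define
$$\mathcal D_{a,b}(\hat\Sigma)=\{\lambda_{\max}(\Sigma^{-1}\hat\Sigma)/b-1\}_++\{1-\lambda_{\min}(\Sigma^{-1}\hat\Sigma)/a\}_+.$$

**Corollary 2.1.** Suppose that $\delta\to0$ and that $E\mathcal D_{a,b}(\hat\Sigma^M)\to0$ uniformly over a class of laws closed under rotations. Then the same holds for $\hat\Sigma^I$.

**Proof.** Since $\mathcal D_{a,b}$ is convex, Jensen's inequality gives the conclusion for $\hat\Sigma^U$. By theorem 2.1, $\mathcal D_{a,b}(\hat\Sigma^I)\le(1+\delta)\mathcal D_{a,b}(\hat\Sigma^U)+2\delta$. □

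## 3. A separation theorem

Without normality the entries of $T$ need not be independent. In section 5 we shall express bounds on $TDT^t$ through the number of negative eigenvalues of a matrix which is affine in $S$. Here we show that this number does not depend on the law.

Bai and Silverstein (1999) proved exact separation for sample covariance matrices built from independent entries. The spectral comparison of Brailovskaya and van Handel (2024) allows dependence, but its error is small only for summands of small norm. Our summands have norm of order one. We use Lindeberg's replacement method (cf. Chatterjee 2006), and show that the error of each replacement is proportional to the number of eigenvalues already in the gap.

Let $p\le n$, and let $z_1,\dots,z_n$ be independent vectors in $\mathbb R^p$, not necessarily centered, such that
$$Ez_iz_i^t=I,\qquad\|y^tz_i\|_4\le K|y|,\qquad\|z_i^tAz_i-\operatorname{tr}A\|_s\le Kn^{1-\theta}\|A\|\tag{3.1}$$
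for all $y$ and all symmetric $A$. Fix $m$. Let $B_0$ be a symmetric $N\times N$ matrix, $N\le Kn$, and let $B_1,\dots,B_m$ be $p\times N$ matrices of norm at most $K$. All of these are nonrandom. Put
$$H(S)=B_0+n^{-1}\sum_{a=1}^mB_a^tSB_a,\qquad\epsilon=n^{-(s\theta-1)/(s+1)}.$$

**Theorem 3.1.** Fix $0<\rho'<\rho$. Suppose that for $S\sim W_p(I,n)$, with probability at least $1/2$, $H(S)$ has exactly $\iota$ negative eigenvalues and no eigenvalue in $[-\rho,\rho]$. Then, with probability $1-O(\epsilon)$, $H(\sum z_iz_i^t)$ has exactly $\iota$ negative eigenvalues and no eigenvalue in $[-\rho',\rho']$. The implied constant depends only on $K,s,\theta,m,\rho,\rho'$.

**Proof.** Let $g_1,\dots,g_n$ be independent standard normal vectors, independent of the $z_i$. They satisfy (3.1) after $K$ is enlarged. Let $H_i$ be formed from $z_1,\dots,z_i,g_{i+1},\dots,g_n$, and let $H^{(i)}$ be formed from the same vectors with the $i$th omitted. Then $H_i$ and $H_{i-1}$ equal $H^{(i)}+ZZ^t$, where
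$$Z=n^{-1/2}(B_1^tz,\dots,B_m^tz)$$
with $z=z_i$ and $z=g_i$ respectively. The map $\mathcal M(A)=EZ^tAZ$ is the same in both cases. By (3.1), for every nonrandom complex $A$,
$$\|Z^tAZ-\mathcal M(A)\|_s\le Cn^{-\theta}\|A\|.\tag{3.2}$$

Call an event *typical* if it fails with probability $O(\epsilon/n)$, uniformly in $i$. By Markov's inequality, a variable whose $L^s$ norm is $O(n^{-\theta})$ is typically at most $\epsilon$. In particular $\|Z\|\le C$ is typical.

For any $\delta>0$, Gaussian concentration places $(g_1,\dots,g_n)$ within Frobenius distance $\delta\sqrt n$ of the event in the hypothesis, except with exponentially small probability. So, with the same exception, $H_0$ satisfies the hypothesis with any fixed smaller value of $\rho$.

*Step 1. Few eigenvalues enter the gap.* For nonreal $w$ put $\eta=\min(1,|\operatorname{Im}w|)$ and
$$G=(H^{(i)}-w)^{-1},\qquad G_+=(H^{(i)}+ZZ^t-w)^{-1},\qquad F=Z^tGZ.$$
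Then
$$R:=(I+F)^{-1}=I-Z^tG_+Z,\qquad \operatorname{tr}A(G_+-G)=-\operatorname{tr}(R\,Z^tGAGZ).\tag{3.3}$$
If $\|A\|\le1$, the last quantity is at most $2m/\eta$ in modulus, because $G_+-G$ has rank at most $m$. If $\|Z\|\le C$, then $\|R\|\le C/\eta$.

We compare the two choices of $z$ in (3.3), using $R-\tilde R=R(\tilde F-F)\tilde R$ and applying (3.2), conditionally, to $G$ and $GAG$. The difference of the traces has $L^s$ norm at most $Cn^{-\theta}\eta^{-5}$. Summing over the replacements gives
$$\big\|n^{-1}\operatorname{tr}A\{(H^{(i)}-w)^{-1}-(H_0-w)^{-1}\}\big\|_s\le Cn^{-\theta}\eta^{-5}.\tag{3.4}$$

Every $\chi\in C_c^\infty(\mathbb R)$ has a smooth extension $\tilde\chi$, compactly supported in $\operatorname{supp}\chi\times(-1,1)$, with $|\bar\partial\tilde\chi|\le C\eta^5$. The Helffer–Sjöstrand formula states that
$$\chi(H)=\pi^{-1}\int_{\mathbb C}\bar\partial\tilde\chi(w)(H-w)^{-1}\,d^2w.\tag{3.5}$$
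Fix $0<\rho_2<\rho_1<\rho$. Let $\Pi$ be the spectral projection of $H^{(i)}$ for $[-\rho_1,\rho_1]$, and let $N_i(\rho_1)$ be its rank. Apply (3.4) and (3.5) to a nonnegative function which equals $1$ on this interval and is supported in $(-\rho,\rho)$. We find that $N_i(\rho_1)\le\epsilon n$ is typical.

*Step 2. Invertibility near the gap.* Let
$$\mathcal R=\{w:|\operatorname{Re}w|\le(\rho_1+\rho_2)/2,\ |\operatorname{Im}w|\le1\},$$
and put
$$F_b=Z^t(I-\Pi)GZ,\qquad F_o=Z^t\Pi GZ,\qquad\bar F=\mathcal M((I-\Pi)G).$$
The functions $F_b$ and $\bar F$ are analytic on a fixed neighbourhood of $\mathcal R$. On $\mathcal R$, $\bar F$ has a nonrandom Lipschitz constant $C_1$.

Let $F^0$ be $F$ for $i=1$ and $z=g_1$. In this case $G_+$ is the resolvent of $H_0$. Hence (3.3) shows that, typically, $\|(I+F^0)^{-1}\|\le C_2$ at all nonreal points of $\mathcal R$.

Choose a finite $(4C_1C_2)^{-1}$-net of $\mathcal R$ consisting of nonreal points. At each of them the four matrices
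$$\bar F,\qquad\mathcal M(G),\qquad\mathcal M((H^{(1)}-w)^{-1}),\qquad F^0$$
typically differ by $O(\epsilon)$. This follows from step 1, (3.4) and (3.2), in that order. Therefore the event
$$\mathcal E_i=\Big\{N_i(\rho_1)\le\epsilon n,\ \sup_{\mathcal R}\|(I+\bar F)^{-1}\|\le2C_2\Big\}$$
is typical. It depends only on $H^{(i)}$.

Put $\sigma=\|\Pi Z\|^2$. Conditionally on any value of $H^{(i)}$ in $\mathcal E_i$, the following event is typical:
$$\|Z\|\le C,\qquad\sigma\le C\epsilon,\qquad\sup_{\mathcal R}\big(\|F_b-\bar F\|+\|F_b'-\bar F'\|\big)\le\epsilon.\tag{3.6}$$
For the supremum we have used (3.2) on a contour around $\mathcal R$, with Cauchy's formula and Minkowski's inequality. By the second condition in (3.1), the conditional $L^2$ norm of $\sigma$ is at most $CN_i(\rho_1)/n$.

*Step 3. The effect of one observation.* Assume $\mathcal E_i$ and (3.6). Then $R_b=(I+F_b)^{-1}$ is bounded and analytic on $\mathcal R$. We have $\|F_o\|\le\sigma/\eta$, $\|F_o'\|\le\sigma/\eta^2$ and
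$$R=R_b-R_bF_oR_b+R_bF_oRF_oR_b.$$
With $\bar R=(I+\bar F)^{-1}$, it follows that
$$\operatorname{tr}(G-G_+)=\operatorname{tr}RF'=\operatorname{tr}R_bF_b'+\operatorname{tr}(\bar RF_o'-\bar RF_o\bar R\bar F')+O(\epsilon\sigma\eta^{-5}).$$

Take $\chi\ge0$ equal to $1$ on $[-\rho_2,\rho_2]$, with $\tilde\chi$ supported in the interior of $\mathcal R$. The term $\operatorname{tr}R_bF_b'$ is analytic, so it contributes nothing to (3.5). Thus
$$\operatorname{tr}\chi(H^{(i)}+ZZ^t)-\operatorname{tr}\chi(H^{(i)})=Q_i(z)+O(\epsilon\sigma).\tag{3.7}$$
Here $Q_i$ is a quadratic form whose coefficients depend only on $H^{(i)}$, and $|Q_i(z)|\le C\sigma$ for all $z$. Set $Q_i=0$ outside $\mathcal E_i$. By the first condition in (3.1), $EQ_i(z_i)=EQ_i(g_i)$.

It remains to bound the exceptional events. By interlacing, the left side of (3.7) is always at most $m\int|\chi'|$ in modulus, so they contribute $O(\epsilon/n)$ to its mean. By the Cauchy–Schwarz inequality they contribute at most $Cn^{-1/2}EN_i(\rho_1)/n$ to $E|Q_i|$, and $n^{-1/2}\le\epsilon$. Writing $e(\rho_1)=\max_iEN_i(\rho_1)$, we obtain
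$$|E\operatorname{tr}\chi(H_i)-E\operatorname{tr}\chi(H_{i-1})|\le C\epsilon\{e(\rho_1)+1\}/n,\tag{3.8}$$
$$E|\operatorname{tr}\chi(H_j)-\operatorname{tr}\chi(H^{(i)})|\le C\{e(\rho_1)+\epsilon\}/n,\qquad j=i-1,\,i.\tag{3.9}$$

*Step 4. Iteration.* Summing (3.8) and using (3.9) once gives
$$e(\rho_2)\le C\epsilon\{e(\rho_1)+1\}.$$
Initially $e\le Kn$, and $\epsilon$ is a negative power of $n$. A fixed number of repetitions on nested intervals therefore gives $e(\rho_1)=O(\epsilon)$ for every $\rho_1<\rho$.

Now sum (3.9) over $i$, with $\rho_2=\rho'$. The maximum of $\operatorname{tr}\chi$ over all the matrices $H_i$ and $H^{(i)}$ has mean $O(\epsilon)$. So, with probability $1-O(\epsilon)$, none of them has an eigenvalue in $[-\rho',\rho']$.

Finally, apply step 2 with $\rho_1=\rho'$. With probability $1-O(\epsilon)$, the events $\Pi=0$, $\mathcal E_i$ and (3.6) hold for all $i$ and for both choices of $z$. Then $I+F(0)$ has the same inertia as $I+\bar F(0)$. The two Schur complements of
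$$\begin{pmatrix}H^{(i)}&Z\\Z^t&-I\end{pmatrix}$$
show that the inertia of $H^{(i)}+ZZ^t$ is determined by those of $H^{(i)}$ and $I+F(0)$. Hence $H_i$ and $H_{i-1}$ have the same inertia for every $i$. □

## 4. The triangular estimators in the normal model

In this section and the next, $p/n\to\gamma\in(0,1)$ and $\kappa=\kappa(\gamma)$. Let $f$ be the positive decreasing function of lemma 7.1, which is obtained from (1.4) by quadratures. Our weights are
$$d_k=\{nf(\gamma k/p)\}^{-1},\qquad k=1,\dots,p.\tag{4.1}$$

Let $T$ be the Cholesky factor of a $W_p(I,n)$ matrix. Its entries are independent, $T_{kk}^2\sim\chi^2_{n-k+1}$, and those below the diagonal are standard normal. For positive definite $M$, the eigenvalues of $TM^{-1}T^t$ lie in $[a,b]$ if and only if
$$aM\le T^tT\le bM.\tag{4.2}$$
Since $T$ is lower triangular, (4.2) is inherited by the trailing principal submatrices of $T$ and $M$.

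Divide the indices into $m$ consecutive blocks whose sizes differ by at most one. Write $T_{(ij)}$ for the blocks of $T$, and put $h=\gamma/m$ and $v_i=1-ih$. Let $\mathcal G_m$ be the event that

- the singular values of $T/\sqrt n$ lie in $[(1-\sqrt\gamma)/2,\,3]$, and
- those of each $T_{(ii)}/\sqrt{nv_i}$ lie within $C_\gamma m^{-1/2}$ of $1$.

Each $T_{(ii)}T_{(ii)}^t$ is a Wishart matrix, so $P(\mathcal G_m)\to1$ for a suitable $C_\gamma$.

Let $O_i$ be the orthogonal polar factor of $T_{(ii)}$. Let $X$ be block lower triangular, with diagonal blocks $\sqrt{v_i}\,I$ and lower blocks $O_i^tT_{(ij)}/\sqrt n$. The entries of the lower blocks are independent $N(0,1/n)$, and
$$\|T^tT/n-X^tX\|\le Cm^{-1/2}\quad\text{on }\mathcal G_m,\tag{4.3}$$
with $C$ independent of $m$.

Let $\mathsf X$ be the lower triangular $m\times m$ matrix with diagonal entries $\sqrt{v_i}$, whose entries below the diagonal are $\sqrt h$ times free standard circular elements. Independent real Gaussian matrices converge strongly to a circular system (Haagerup and Thorbjørnsen 2005; Schultz 2005 for the real case). That is, when $m$ divides $p$, the normalized trace and the norm of any polynomial in $X$, $X^t$ and fixed block scalar matrices converge to those of the same polynomial in $\mathsf X$. By interlacing, the convergence of spectral distributions does not require divisibility.

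**Theorem 4.1.**

a) With the weights (4.1), for every $\varepsilon>0$, the eigenvalues of $TDT^t$ lie in $[\kappa^{-1}-\varepsilon,\,1+\varepsilon]$ with probability tending to $1$.

b) For every $k<\kappa$ there are $m$ and $c>0$ such that, for large $n$ and all positive definite $M$,
$$P[\mathcal G_m,\ \operatorname{cond}(TM^{-1}T^t)\le k]\le e^{-cp^2}.$$

**Proof.** a) Lemma 7.2a) gives
$$\kappa^{-1}\operatorname{diag}(f(ih))-O(h)\le\mathsf X^*\mathsf X\le\operatorname{diag}(f(ih))+O(h).$$
Take $m$ large. If $m$ divides $p$, the assertion follows from strong convergence, (4.3) and (4.2). Otherwise regard $T$ as a trailing submatrix of the factor obtained by increasing $n$ and $p$ by the same number, less than $m$. The corresponding weights change by factors $1+o(1)$.

b) We may assume $k\ge1$. Take $k<k_1<\kappa$ and normalize $\operatorname{tr}M=p$. On the event in question, (4.2) holds with $b=ka$ and with $a/n$ in a fixed compact subset of $(0,\infty)$. A finite grid of values of $a/n$ reduces the problem to events
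$$\mathcal G_m\cap\{M\le T^tT/n\le k_1M\},$$
where the eigenvalues of $M$ lie in a fixed compact subset of $(0,\infty)$.

Choose $\varepsilon$ as in lemma 7.2b), and then $m$ large. By (4.3), on such an event
$$\Phi(X,M):=p^{-1}\operatorname{tr}(X^tX-k_1M-\varepsilon I)_++p^{-1}\operatorname{tr}(M-\varepsilon I-X^tX)_+=0.$$
The function $\Phi$ is convex in $M$, and the law of $X$ is invariant under conjugation by block diagonal orthogonal matrices. Averaging over this group gives $E\Phi(X,M)\ge E\Phi(X,\bar M)$, where $\bar M$ is block scalar.

The right side converges, uniformly on the compact range of $\bar M$, to $\Phi(\mathsf X,\bar M)$. This limit is continuous in $\bar M$. It is positive by lemma 7.2b), since the trace is faithful. Thus $E\Phi(X,M)\ge c$ for large $n$.

Let $\pi_0$ be the probability of the set $\{\Phi(\cdot,M)=0\}$, whose elements have bounded norm. By Gaussian concentration, the mean squared Frobenius distance from $X$ to this set is at most $C(1+\log\pi_0^{-1})/n$. Also
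$$|\Phi(X,M)-\Phi(X',M)|\le2p^{-1}\|X-X'\|_F(\|X\|_F+\|X'\|_F).$$
Hence $c^2\le C(1+\log\pi_0^{-1})/(np)$, which is the required bound. □

## 5. An asymptotically minimax estimator

**Theorem 5.1.** Let $p/n\to\gamma\in(0,1)$, and let $\hat\Sigma^I$ have the weights (4.1). Then $E\mathcal D_{1/\kappa,1}(\hat\Sigma^I)\to0$ uniformly over $\mathcal P$. In particular, for every $k>\kappa(\gamma)$,
$$\inf_{\mathcal P}P[\mathcal L(\Sigma,\hat\Sigma^I)\le k]\to1.$$

**Proof.** By corollary 2.1 it suffices to treat $\hat\Sigma^M$. By triangular equivariance we may take $\mu=0$ and $\Sigma=I$.

We first remove the centering. A matrix between $0$ and $I$ is a convex combination of projections. Hence (1.3) implies (3.1), with a new $K$, for the vectors $z_i=(1,x_i^t)^t$. The matrix $S$ is the Schur complement of the first entry of $\sum z_iz_i^t$, so its Cholesky factor is a trailing submatrix of the factor of $\sum z_iz_i^t$. By (4.2), after renaming $n+1$ and $p+1$, it suffices to treat $S=\sum_{i=1}^nz_iz_i^t$ under (3.1).

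Fix a small $\varepsilon>0$. Since $f$ is smooth and strictly decreasing, we can approximate $d$ within a factor $1+\varepsilon$ by weights
$$\tilde d_k=n^{-1}\sum_{a:\,k_a<k}\delta_a,\qquad0=k_1<\dots<k_m<p,$$
where $m$ and the numbers $\delta_a>0$ are fixed. Let $V_a$ be the span of the first $k_a$ coordinate vectors. If $S$ is nonsingular, then $T^t$ maps $V_a$ onto itself, and so
$$x^tT\tilde DT^tx=n^{-1}\sum_a\delta_a\min_{y_a\in V_a}(x-y_a)^tS(x-y_a).$$
On $\mathbb R^p\oplus V_1\oplus\dots\oplus V_m$ consider the quadratic form
$$H_\lambda(x,y)=n^{-1}\sum_a\delta_a(x-y_a)^tS(x-y_a)-\lambda|x|^2.$$
It has the form studied in section 3. When $S$ is nonsingular, its $y$ block is positive definite, and the Schur complement of this block is $T\tilde DT^t-\lambda I$.

Take $\lambda=\kappa^{-1}-3\varepsilon$ or $\lambda=1+3\varepsilon$. For normal data, with probability tending to $1$, the matrix $H_\lambda$ and the inverse of its $y$ block are bounded. By theorem 4.1a), so is $(T\tilde DT^t-\lambda I)^{-1}$. Hence $H_\lambda^{-1}$ is bounded, and $H_\lambda$ has $0$ or $p$ negative eigenvalues respectively.

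By theorem 3.1, under (3.1) the two forms are nonsingular and have these same counts with probability $1-O(n^{-c})$. The first form is then positive definite, which forces $S$ to be nonsingular. Consequently, with this probability,
$$(\kappa^{-1}-3\varepsilon)I<T\tilde DT^t<(1+3\varepsilon)I.$$

On the exceptional event we use $TDT^t\le CS/n$. The matrix Rosenthal inequality (Chen, Gittens and Tropp 2012, theorem A.1) gives
$$\big\|\,\|S\|\,\big\|_2\le C\|ES\|+C\log n\,\big\|\max_i|z_i|^2\big\|_2.$$
By (3.1) the last norm is at most $p+Kn^{1/s+1-\theta}\le Cn$. The exceptional event therefore contributes $O(n^{-c/2}\log n)$ to $E\mathcal D_{1/\kappa,1}$. Since $\varepsilon$ is arbitrary, the proof is complete. □

The weights (4.1) are positive and increasing. By theorems 3.2 and 3.3 of Perron (1990), this estimator keeps the shrinkage and ordering properties.

The lower bound holds even when the shape of the law is known and $\Sigma$ has bounded condition number.

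**Theorem 5.2.** Let $p/n\to\gamma\in(0,1)$, $k<\kappa(\gamma)$ and $\eta>0$. Consider either the centered normal laws or the uniform laws on centered ellipsoids. There is a constant $K_0$ such that, for large $n$, every estimator satisfies $P[\mathcal L(\Sigma,\hat\Sigma)\le k]\le\eta$ for some $\Sigma$ with $\operatorname{cond}(\Sigma)\le K_0$.

**Proof.** Rename the sample size $n$. Write the data matrix as $B^{-1}TO$, where $\Sigma^{-1}=B^tB$. Here $TO$ is the matrix of standardized observations, $T$ is lower triangular with positive diagonal, and $O$ has orthonormal rows. The columns of $TO$ are standard normal, or uniform on the ball of radius $\sqrt{p+2}$.

We need two facts about the ball. First, by Stirling's formula, its density is at most $C\sqrt p$ times the standard normal density. Second, a sample from it can be obtained by multiplying normal vectors by scalars which tend to $1$ uniformly in probability. Schur complements are monotone, so $P(\mathcal G_m)\to1$ for the ball as well, provided $C_\gamma$ was chosen large enough.

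Take $m$ and $c$ from theorem 4.1b). Use a second division, into $m'$ blocks, and fix $a\ge2$. Let $\Xi$ and $\bar T$ be block scalar, with values $a^i$ and $\sqrt{n(1-i\gamma/m')}$ on the $i$th of these blocks. As a prior take
$$B=\Xi(I+\Gamma),$$
where $\Gamma$ is lower triangular with independent $N(0,1/(100p))$ entries on and below the diagonal. With probability tending to $1$ we have $\|\Gamma\|\le1/2$, and then $\operatorname{cond}(\Sigma)\le K_0:=9a^{2m'}$.

Put $F=T^{-1}B$. The data matrix is $F^{-1}O$, and
$$\mathcal L(\Sigma,\hat\Sigma)=\operatorname{cond}\{T(F\hat\Sigma F^t)T^t\},$$
where $F\hat\Sigma F^t$ is a function of $(F,O)$.

Let $P_1$ be the law of $(T,O,F)$ conditioned on $\mathcal G_m\cap\mathcal G_{m'}$. Let $P_0$ be the law under which $TO$ is standard normal and $F$ is an independent copy of $\bar T^{-1}B$. Under $P_0$, $T$ is independent of $(F,O)$. By theorem 4.1b), the event $\mathcal A=\mathcal G_m\cap\{\mathcal L\le k\}$ therefore has $P_0(\mathcal A)\le e^{-cp^2}$.

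We now bound the Kullback–Leibler divergence of $P_1$ from $P_0$. The pair $(T,O)$ contributes $O(n\log p)$. Given this pair, $F$ contributes the divergence of the law of $Y(I+\Gamma)$ from that of $I+\Gamma$, where $Y=\Xi^{-1}\bar TT^{-1}\Xi$. Computing column by column, this equals
$$\tfrac12\sum_{j=1}^p\{\|Y_j\|_F^2-j-2\log\det Y_j\}+50p\,\|Y-I\|_F^2,\tag{5.1}$$
where $Y_j$ is the trailing $j\times j$ submatrix of $Y$.

On $\mathcal G_{m'}$, the part of $Y$ below the diagonal blocks has norm $O(1/a)$. Thus the singular values of $Y$ lie within $\varepsilon=C(m'^{-1/2}+a^{-1})$ of $1$. Since $Y$ is triangular, the same holds for the singular values of each $Y_j$ and for the positive diagonal entries of $Y$. For $\varepsilon\le1/2$ we get
$$\|Y-I\|_F^2=\|Y\|_F^2-2\operatorname{tr}Y+p\le5\varepsilon p,$$
and (5.1) is at most $C\varepsilon p^2$.

The inequality $P_1(\mathcal A)\log\{1/P_0(\mathcal A)\}\le\mathrm{KL}(P_1\|P_0)+\log2$ now gives $P_1(\mathcal A)\le C\varepsilon/c+o(1)$. Choose $m'$ and $a$ so that $C\varepsilon/c<\eta/2$. The prior average of $P[\mathcal L\le k]$ is then at most $\eta/2+o(1)$, which proves the theorem. □

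**Corollary 5.1.** Let $p/n\to\gamma\in(0,1)$. With the supremum taken over all log-concave laws, or over all uniform laws on convex bodies,
$$\inf_{\hat\Sigma}\sup E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\to\frac{\kappa(\gamma)-1}{\kappa(\gamma)+1}.$$

**Proof.** For the upper bound apply theorem 5.1 to $2\kappa\hat\Sigma^I/(\kappa+1)$. For the lower bound, an error $\varepsilon<1$ implies $\mathcal L\le(1+\varepsilon)/(1-\varepsilon)$, and theorem 5.2 applies. □

**Corollary 5.2.** Fix $k>1$ and $\eta\in(0,1)$. Consider rules which see only independent uniform points from an unknown convex body in $\mathbb R^p$ and return an invertible linear map. Require that, for every body, the covariance matrix of its image have condition number at most $k$ with probability at least $\eta$. As $p\to\infty$, the least sufficient number of points is asymptotic to $p/\gamma$, where $\kappa(\gamma)=k$.

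**Proof.** A map $A$ corresponds to the estimate $(A^tA)^{-1}$. By lemma 7.1, $\kappa$ is an increasing bijection from $(0,1)$ onto $(1,\infty)$. A rule may ignore points, so theorems 5.1 and 5.2 give the two bounds. □

## 6. Nearly singular Wishart matrices

Now let $S\sim W_p(\Sigma,n)$ be the observation. Put $\nu=n-p+1$ and $\kappa_*=4(1+\sqrt2)^{2\sqrt2}\approx48.4$. With the function $g$ of lemma 7.1d), take
$$d_k=\{\nu\,g((n-k+1)/\nu)\}^{-1}.\tag{6.1}$$
These weights are increasing and of order $\nu^{1/2}(n-k+1)^{-3/2}$. Theorem 2.1 applies to them with $\delta=O(1/\nu)$.

Let $T$ be as in section 4, and let $I_j=\{k:2^j\nu\le n-k+1<2^{j+1}\nu\}$ for $j\ge0$. Let $\xi_j$ be the squared norm of the submatrix of $TD^{1/2}$ with columns $I_j$. Let $\zeta_j$ be $\nu/n$ times the squared norm of the submatrix of $D^{-1/2}T^{-1}$ with rows $I_j$.

**Lemma 6.1.** With an absolute constant $C$, $E\xi_j\le C2^{-j/2}$ and $E\zeta_j^{1/4}\le C2^{-j/8}$.

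**Proof.** Suppose $I_j$ is nonempty and put $l=2^j\nu$. On $I_j$, $d_k$ is of order $\nu^{-1}2^{-3j/2}$. The columns $I_j$ of $T$ lie in a trailing submatrix which is the factor of a Wishart matrix with fewer than $2l$ degrees of freedom. Its expected squared norm is $O(l)$, which gives the first bound.

Apart from zeros, the rows $I_j$ of $T^{-1}$ are rows of $T_0^{-1}$, where $T_0$ is the leading submatrix of order $n-l+1$. This submatrix has the singular values of an $(n-l+1)\times n$ standard normal matrix. Hence
$$P[\|T_0^{-1}\|\ge u\,e\sqrt n/l]\le u^{-l},\qquad u\ge1$$
(Chen and Dongarra 2005; Halko, Martinsson and Tropp 2011, proposition A.3). It follows that $E\|T_0^{-1}\|^{1/2}\le C(\sqrt n/l)^{1/2}$, which gives the second bound. □

**Theorem 6.1.** For all $n\ge p\ge2$, with the weights (6.1) and an absolute constant $C$,
$$\log\frac{n+1}{\nu+1}\le\inf_{\hat\Sigma}\sup_\Sigma E\log\mathcal L(\Sigma,\hat\Sigma)\le\sup_\Sigma E\log\mathcal L(\Sigma,\hat\Sigma^I)\le\log\frac n\nu+C.$$

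**Proof.** We have $\lambda_{\max}(TDT^t)\le\sum\xi_j$ and $1/\lambda_{\min}(TDT^t)\le(n/\nu)\sum\zeta_j$. By lemma 6.1,
$$E\lambda_{\max}\le C,\qquad E(-\log\lambda_{\min})\le\log(n/\nu)+C.$$
Both functions are convex in the estimate, so these bounds pass to $\hat\Sigma^U$. Theorem 2.1 carries them to $\hat\Sigma^I$, which proves the last inequality.

The lower bound reduces to regression (cf. Mourtada 2022 for squared error). Let the first $p-1$ coordinates be standard normal. Let the last be their linear combination with coefficient vector $a$, plus an independent standard normal error. Let $\hat a$ and $\hat\tau$ be the regression vector and the residual variance computed from $\hat\Sigma$.

Comparing the $(p,p)$ entries of the inverses gives $\lambda_{\max}(\Sigma^{-1}\hat\Sigma)\ge\hat\tau$. The vector $(-\hat a^t,1)^t$ gives $\lambda_{\min}\le\hat\tau/(1+|\hat a-a|^2)$. Hence $\mathcal L\ge1+|\hat a-a|^2$.

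Give $a$ a normal prior whose variance tends to infinity. By Anderson's (1955) inequality the posterior mean is Bayes for $\log(1+|\hat a-a|^2)$. The Bayes risk tends to
$$E\log(1+\chi^2_{p-1}/\chi^2_{\nu+1})=E\log\chi^2_{n+1}-E\log\chi^2_{\nu+1},$$
where the variables on the left are independent. This is at least $\log\{(n+1)/(\nu+1)\}$, because $E\log(\chi_j^2/j)$ increases with $j$. □

**Theorem 6.2.** Suppose that $\nu\to\infty$ and $\nu/n\to0$.

a) If $k>\kappa_*$, then $\inf_\Sigma P[\mathcal L(\Sigma,\hat\Sigma^I)\le kn/\nu]\to1$ for the weights (6.1).

b) If $k<\kappa_*$, then $\inf_\Sigma P[\mathcal L(\Sigma,\hat\Sigma)\le kn/\nu]\to0$ for every sequence of estimators.

**Proof.** Fix $J$, put $b=(2^J-1)\nu$, and write
$$T=\begin{pmatrix}T_1&0\\Y&T_2\end{pmatrix}$$
with $T_2$ of order $b$. For a positive definite $b\times b$ matrix $M$ put
$$\xi(M)=\|T_2M^{-1/2}\|^2,\qquad\zeta(M)=\frac\nu n\|M^{1/2}T_2^{-1}(-YT_1^{-1},\,I)\|^2.$$
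With $\tilde M=\operatorname{diag}(d_1^{-1},\dots,d_{p-b}^{-1},M)$, the extreme eigenvalues of $T\tilde M^{-1}T^t$ satisfy
$$\lambda_{\max}\le\xi(M)+\sum_{j\ge J}\xi_j,\qquad\frac1{\lambda_{\min}}\le\frac n\nu\Big\{\zeta(M)+\sum_{j\ge J}\zeta_j\Big\}.\tag{6.2}$$
By lemma 6.1, as $J\to\infty$ the first sum tends to $0$ in mean and the second in probability, uniformly in $n$ and $p$.

We next show that the law of $(\xi(M),\zeta(M))$ hardly depends on $n$. Suppose $p\ge2b$. By theorem 3.2.11 of Muirhead (1982) and orthogonal invariance, $I+Y(T_1^tT_1)^{-1}Y^t$ has the law of
$$W^{-1/2}(W+W')W^{-1/2},$$
where $W\sim W_b(I,\nu+2b-1)$ and $W'\sim W_b(I,p-b)$ are independent. It is also independent of $T_2$. The law of $(T_2,W)$ depends only on $\nu$ and $b$. Moreover $\|(W+W')/n-I\|\le C\sqrt{b/n}$ with probability tending to $1$.

Consider an auxiliary problem with $n'=a\nu$ and $p'=n'-\nu+1$, where $a$ is a fixed integer. Its limiting ratio is $\gamma'=1-1/a$. Given $\varepsilon$ and $J$, take $a$ large. The two problems can then be coupled so that, with probability tending to $1$, they have the same $\xi(M)$, and values of $\zeta(M)$ within a factor $1+\varepsilon$. By lemma 7.1d), we may also suppose that $\kappa(\gamma')/a$ is within $\varepsilon$ of $\kappa_*$.

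a) Let $M^{-1}$ consist of the last $b$ weights (6.1). By lemma 7.1d), for large $a$ and $\nu$ these are within a factor $1+\varepsilon$ of the last $b$ weights (4.1) of the auxiliary problem. Theorem 4.1a) and the coupling give
$$\xi(M)\le1+C\varepsilon,\qquad\zeta(M)\le\kappa_*+C\varepsilon$$
with probability tending to $1$. For fixed $J$, $\xi(M)$ is bounded in $L^2$. Since $\varepsilon$ and $J$ are arbitrary, (6.2) gives $E\mathcal D_{\nu/(\kappa_*n),1}(\hat\Sigma^M)\to0$. Corollary 2.1 completes this part.

b) For a bounded invariant loss, the Hunt–Stein theorem (Kiefer 1957) identifies the minimax risk with the infimum of the risks of the triangular equivariant estimators. It therefore suffices to show that
$$\sup_AP[\operatorname{cond}(TA^{-1}T^t)\le kn/\nu]\to0$$
over positive definite $A$.

Put $M=A_{22}$ and $\Gamma=A_{22}^{-1}A_{21}$. Then $\lambda_{\max}(TA^{-1}T^t)\ge\xi(M)$. Since $A\ge(\Gamma,I)^tM(\Gamma,I)$, we also have
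$$1/\lambda_{\min}\ge\|M^{1/2}T_2^{-1}(-(Y-T_2\Gamma)T_1^{-1},\,I)\|^2.$$
The right side is an even convex function of $Y-T_2\Gamma$. Anderson's inequality, applied conditionally on $T_1$ and $T_2$, bounds our probability by $P[\xi(M)\zeta(M)\le k]$.

Suppose that this exceeds some $\eta>0$ along a subsequence, and normalize $M$ so that $E\xi(M)=1$. Since $ET_2^tT_2\ge\nu I$, we have $\|M^{-1}\|\le1/\nu$. Thus $\xi(M)^{1/2}$ is a $\nu^{-1/2}$-Lipschitz function of independent standard normal variables, and $\xi(M)\to1$ in probability.

Choose $\varepsilon$ small, then $J$ large, then $a$ large. Applying (6.2) in the auxiliary problem produces a nonrandom matrix $\tilde M$ for which the condition number is at most $a(k+C\varepsilon)$ with probability at least $\eta/2$. Since $a(k+C\varepsilon)<\kappa(\gamma')$, this contradicts theorem 4.1b). □

## 7. Appendix

Call a function $\alpha$ on $[0,\gamma]$ a *profile* if it is positive, continuous and piecewise $C^1$, with $\alpha(0)=1$ and with $\alpha'$ of constant sign and bounded away from zero. Define
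$$\mathcal F[\alpha](u)=\frac{\alpha(u)^2}{\alpha'(u)}+(1-\gamma)\alpha(\gamma)+2\int_u^\gamma\alpha.$$

**Lemma 7.1.**

a) On $(0,1)$, $\kappa$ is well defined, continuous and strictly increasing. It lies strictly between $1$ and (1.1).

b) There are smooth profiles $\alpha_*$ increasing and $\beta_*$ decreasing such that $f:=\mathcal F[\alpha_*]=\kappa\mathcal F[\beta_*]$. Moreover $f>0$ and $f'<0$.

c) There is a continuous $\omega>0$ such that $\int\omega\mathcal F[\alpha]\ge\kappa$ for every increasing profile and $\int\omega\mathcal F[\beta]\le1$ for every decreasing profile.

d) As $\gamma\to1$, $(1-\gamma)\kappa(\gamma)\to\kappa_*$. Also $f(1-(1-\gamma)\sigma)/(1-\gamma)$ converges, locally uniformly in $\sigma\ge1$, to a function $g$ with $g(\sigma)\asymp\sigma^{3/2}$ and $g'(\sigma)\asymp\sigma^{1/2}$.

**Proof.** A dot denotes $(r+q^3)\,d/dq$, so that $\dot q=r+q^3$ and $\dot r=r(r+q)$. Put $r_1=r(1)$ and note that $(r_1-1)^2=4\gamma r_1$.

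a) The solution exists for all $q\ge1$, because $0<dr/dq\le r$. Let
$$J=r(1+q)^2-(r-1)(r-q^2),\qquad Y=\frac J{r(1+q)^2}.$$
Differentiation gives
$$\dot J=2(r+q^2)J,\qquad\frac{\dot Y}Y=\frac{(q-1)(r+q)}{1+q},\qquad Y(1)=1-\gamma.\tag{7.1}$$
While $r>q^2$ and $q>1$, we have $Y<1$ and $(r+q)/(r+q^3)>1/q$. Integrating (7.1) gives
$$1\ge Y>(1-\gamma)(1+q)^2/(4q)$$
up to and including the first crossing. Hence $q_*$ exists and $1<q_*<(1+\sqrt\gamma)/(1-\sqrt\gamma)$.

Solutions of (1.4) are ordered by their initial values, so $q_*$ is strictly increasing in $\gamma$. At the crossing $dr/dq=q<2q$, so $q_*$ is continuous in $\gamma$.

b) Define positive functions on $[1,q_*]$ by
$$\frac{\dot\alpha_*}{\alpha_*}=-\frac{r+q}{1+q},\quad\alpha_*(q_*)=1;\qquad\frac{\dot Z}Z=2r-\frac{r+q}{1+q},\quad Z(1)=(1-\gamma)(r_1-1).\tag{7.2}$$
Put $\beta_*=r\alpha_*/\kappa$ and $u=Z(r-q^2)/J$. From (7.1) and (7.2),
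$$\dot u=-qZ/(1+q),\qquad u(1)=\gamma,\qquad u(q_*)=0.$$
We may therefore use $u\in[0,\gamma]$ as the variable. With a prime for $d/du$,
$$\frac{\alpha_*'}{\alpha_*}=\frac{r+q}{qZ},\qquad\frac{\beta_*'}{\beta_*}=-\frac{r+q}Z,\qquad(\alpha_*Z)'=2\alpha_*(1-r).$$
Hence
$$\mathcal F[\alpha_*]-\kappa\mathcal F[\beta_*]=\alpha_*Z-(\alpha_*Z)|_{u=\gamma}+\int_u^\gamma(\alpha_*Z)'=0.$$
All terms of $\mathcal F[\alpha_*]$ are positive, and one more differentiation gives
$$f'=-\frac{r\alpha_*(1+q)^2(r+q^2)}{q(r+q)^2}<0.\tag{7.3}$$

c) Let $\dot\psi=-2q^2\psi$ with $\psi=1$ at $q_*$. Put $\phi=q^2\psi$ and $\Omega=\psi(r-q^2)/Z$. Differentiation gives
$$\omega:=\Omega'=\frac{\psi(r+q)^2}{Z^2},\qquad\phi'=-2\sqrt{\omega\phi}-2\Omega,\qquad\psi'=2\sqrt{\omega\psi}-2\Omega.$$
At $u=0$ we have $\Omega=0$, $\phi=\kappa$ and $\psi=1$. At $u=\gamma$ we have $\phi=\psi=(1-\gamma)\Omega$.

If $\alpha'>0$, then $\omega\alpha^2/\alpha'\ge2\sqrt{\omega\phi}\,\alpha-\phi\alpha'$. Therefore
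$$\int\omega\mathcal F[\alpha]=\int\Big(\frac{\omega\alpha^2}{\alpha'}+2\Omega\alpha\Big)+(\phi\alpha)|_{u=\gamma}\ge-\int(\phi\alpha)'+(\phi\alpha)|_{u=\gamma}=\kappa.$$
If $\beta'<0$, then $\omega\beta^2/\beta'\le-2\sqrt{\omega\psi}\,\beta-\psi\beta'$. The same calculation gives $\int\omega\mathcal F[\beta]\le1$.

d) The functions $Y$ and $\alpha_*\beta_*$ have the same logarithmic derivative, and both equal $1$ at $q_*$. Evaluating them at $q=1$ gives
$$(1-\gamma)\kappa=r_1\exp\int_1^{q_*}\frac{2(r+q)\,dq}{(1+q)(r+q^3)}.\tag{7.4}$$
Since $J>0$, we have $r<2(q^2+q+1)$. The integrand is thus $O(q^{-2})$ uniformly in $\gamma$.

As $\gamma\to1$, $r$ converges locally uniformly to the solution on which $J=0$. This solution is $r=y^2/2$, where $y=1+q+\sqrt{1+q^2}$. It stays above $q^2$, so $q_*\to\infty$. By dominated convergence, the integral in (7.4) tends to
$$\int_{2+\sqrt2}^\infty\frac{8(y-1)\,dy}{y(y^2-2)}=2\sqrt2\log(1+\sqrt2)-2\log\frac{1+\sqrt2}2.$$
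Since $r_1\to(1+\sqrt2)^2$, the limit of (7.4) is $\kappa_*$.

As functions of $q$, the quantities $\alpha_*$, $Z/(1-\gamma)$, $\sigma=(1-u)/(1-\gamma)$ and $f/(1-\gamma)$ also converge locally uniformly to positive limits. In the limit $r=2q^2+O(q)$ and $\alpha_*\asymp1$. By (7.2), the logarithmic derivative in $q$ of the limit of $Z/(1-\gamma)$ is $4/q+O(q^{-2})$. Hence $d\sigma/dq\asymp q$ and $\sigma\asymp q^2$. Formula (7.3) then gives $g'\asymp q\asymp\sigma^{1/2}$, and integration gives $g\asymp\sigma^{3/2}$. □

The next lemma adapts the argument behind Lehner's (1999) norm formula to both ends of the spectrum of $\mathsf X^*\mathsf X$.

**Lemma 7.2.**

a) For a smooth increasing profile, $\mathsf X^*\mathsf X\le\operatorname{diag}(\mathcal F[\alpha](ih))+O(h)$. For a smooth decreasing profile, $\mathsf X^*\mathsf X\ge\operatorname{diag}(\mathcal F[\beta](ih))-O(h)$.

b) If $1\le k_1<\kappa$, there is $\varepsilon>0$ such that, for all large $m$, no real diagonal $m\times m$ matrix $M$ satisfies $M-\varepsilon I\le\mathsf X^*\mathsf X\le k_1M+\varepsilon I$.

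**Proof.** Realize the circular elements on the full Fock space as $l_{ij}+\tilde l_{ij}^*$, where the $l_{ij},\tilde l_{ij}$ are creation operators with orthogonal ranges. With matrix units $e_{ij}$, we have $\mathsf X=\Delta+U+V^*$, where
$$\Delta=\operatorname{diag}(\sqrt{v_i}),\qquad U=\sqrt h\sum_{j<i}e_{ij}\otimes l_{ij},\qquad V=\sqrt h\sum_{j<i}e_{ji}\otimes\tilde l_{ij}.$$
For $M=\operatorname{diag}(M_i)$ put
$$H=\begin{pmatrix}I&-\mathsf X\\-\mathsf X^*&M\end{pmatrix}=H_0-\Lambda-\Lambda^*,\qquad H_0=\begin{pmatrix}I&-\Delta\\-\Delta&M\end{pmatrix},\qquad\Lambda=\begin{pmatrix}0&U\\V&0\end{pmatrix}.$$

Let $G$ be a scalar $2m\times2m$ matrix with diagonal $(a_1,\dots,a_m,b_1,\dots,b_m)$. Then $\Lambda^*G\Lambda$ is diagonal, with entries $h\sum_{j<i}b_j$ in the first half and $h\sum_{j>i}a_j$ in the second. Thus the equation
$$H_0=G^{-1}+\Lambda^*G\Lambda\tag{7.5}$$
splits into $2\times2$ blocks. Put $A_i=1-h\sum_{j<i}b_j$. When the $A_i$ and $b_i$ are nonzero, (7.5) says that the $i$th block of $G^{-1}$ is
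$$\begin{pmatrix}A_i&-\sqrt{v_i}\\-\sqrt{v_i}&b_i^{-1}+v_i/A_i\end{pmatrix}$$
and that
$$M_i=\frac1{b_i}+\frac{v_i}{A_i}+h\sum_{j>i}\Big(\frac1{A_j}+\frac{v_jb_j}{A_j^2}\Big).\tag{7.6}$$
Formula (7.6) is a Riemann sum for $\mathcal F$. Indeed, if $1/\alpha(u)=1-\int_0^ub$, then integration by parts gives
$$\mathcal F[\alpha](u)=\frac1{b(u)}+(1-u)\alpha(u)+\int_u^\gamma\{\alpha(x)+(1-x)b(x)\alpha(x)^2\}\,dx.\tag{7.7}$$

a) Given a smooth profile $\alpha$ of either kind, choose the $b_i$ so that $A_i=1/\alpha((i-1)h)$ for $i=1,\dots,m+1$. Define $M$ by (7.6). Then $M_i=\mathcal F[\alpha](ih)+O(h)$, and (7.5) gives
$$H=(G^{-1}-\Lambda)^*G(G^{-1}-\Lambda).$$
If the profile increases, then $b_i>0$ and $G>0$. Hence $H\ge0$ and $\mathsf X^*\mathsf X\le M$.

If it decreases, then $b_i<0$. For any vector $y$ put $x=\operatorname{diag}(A_i)^{-1}(\Delta+U)y$. The first component of $(G^{-1}-\Lambda)(x,y)$ vanishes, so
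$$0\ge\langle H(x,y),(x,y)\rangle=|x-\mathsf Xy|^2+\langle(M-\mathsf X^*\mathsf X)y,y\rangle.$$
Hence $\mathsf X^*\mathsf X\ge M$.

b) Suppose first that $M-\mathsf X^*\mathsf X\ge\varepsilon I$ or $M-\mathsf X^*\mathsf X\le-\varepsilon I$. Then $H$ is invertible. Let $G$ be the entrywise vacuum expectation of $H^{-1}$. It satisfies (7.5), which is the standard equation for the resolvent of a semicircular operator with matrix coefficients (Lehner 1999; Haagerup and Thorbjørnsen 2005). That equation holds after an imaginary shift of $H$, and the shift can be removed by continuity.

The lower diagonal block of $H^{-1}$ is $(M-\mathsf X^*\mathsf X)^{-1}$. So the $b_i$ have the sign of $M-\mathsf X^*\mathsf X$, and $|b_i|\le1/\varepsilon$. In the negative case $A_i\ge1$. In the positive case $G>0$, and since $\|\mathsf X\|\le3$,
$$0<1/A_i\le a_i\le\|I+\mathsf X(M-\mathsf X^*\mathsf X)^{-1}\mathsf X^*\|\le1+9/\varepsilon.$$
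Take $b(u)=b_i$ on $((i-1)h,ih]$. For large $m$ this defines a profile, increasing or decreasing according to the sign. By (7.6) and (7.7), $\mathcal F$ of this profile is within $C_\varepsilon h$ of $M_i$ on the $i$th interval.

Now suppose that $M$ satisfies the two inequalities in b). Apply the preceding argument to $k_1M+2\varepsilon I$ and to $M-2\varepsilon I$. For large $m$ we obtain an increasing profile $\alpha$ and a decreasing profile $\beta$ with
$$\mathcal F[\alpha]\le k_1\mathcal F[\beta]+3(k_1+1)\varepsilon.$$
Lemma 7.1c) gives $\kappa\le k_1+3(k_1+1)\varepsilon\int\omega$, which is false for small $\varepsilon$. □

## References

Adamczak, R., Litvak, A.E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23**, 535–561.

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

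Bai, Z.D. and Silverstein, J.W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* **27**, 1536–1555.

Bai, Z.D. and Silverstein, J.W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**, 1734–1838.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* **170**, 847–889.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**, 2061–2076.

Chen, R.Y., Gittens, A. and Tropp, J.A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* **1**, 2–20.

Chen, Z. and Dongarra, J.J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* **27**, 603–620.

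Dereziński, M., Warmuth, M.K. and Hsu, D. (2019). Correcting the bias in least squares regression with volume-rescaled sampling. *Proc. AISTATS*; arXiv:1810.02453.

Donoho, D.L. and Ghorbani, B. (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

Eaton, M.L. (1970). Some problems in covariance estimation. Technical Report 49, Stanford University.

Guédon, O. and Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* **21**, 1043–1068.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* **162**, 711–775.

Halko, N., Martinsson, P.G. and Tropp, J.A. (2011). Finding structure with randomness. *SIAM Rev.* **53**, 217–288.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361–379.

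Kannan, R., Lovász, L. and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms* **11**, 1–50.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28**, 573–601.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**, 453–486.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50**, 2157–2178.

Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Perron, F. (1990). Minimax estimators of a covariance matrix. Technical Report 90-16, Department of Statistics, Purdue University.

Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* **131**, 261–309.

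Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.* **8**, 367–376.
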